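# Global Error Bounds and the Number of Newton Systems for the Extended Vertical LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear systems a deterministic method must solve to estimate or reduce the error in an extended vertical linear complementarity problem with the row $\mathcal W$-property, when the matrices are accessible only through matrix-vector products and Newton systems. Let $n$ be the dimension and $\kappa$ the ratio of the constants in the Euclidean upper and lower global error bounds. For monotone problems with two blocks and a sufficiently small residual tolerance, the worst-case number of such operations is shown to be of order $\min(\kappa,\sqrt n)$, up to a logarithmic factor. In this model, the $O(\sqrt n)$ steps in which a short-step interior point method halves the complementarity gap are optimal up to a constant factor. Moreover, $T\le\sqrt n/1280$ operations cannot, in the worst case, sharpen either global error bound by more than a factor $20\sqrt T$. Lower bounds for the symmetric positive definite LCP and for linear feasibility follow. For any number of blocks, without monotonicity, we give an upper bound of order $\kappa^2$ up to logarithmic factors.

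**Key words.** Global error bound; row $\mathcal W$-property; extended vertical LCP; Newton method; oracle complexity.

## 1 Introduction

The linear complementarity problem LCP$(M,q)$ with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a solution of $\min(x,Mx+q)=0$, where the minimum is taken componentwise [6]. More generally, let
$$\mathbf M=(M_0,M_1,\dots,M_k),\qquad \mathbf q=(q_0,q_1,\dots,q_k),$$
with $M_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$. The extended vertical problem EVLCP$(\mathbf M,\mathbf q)$ is the equation
$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k)=0. \tag{1.1}$$

Let $\mathbf D=(D_0,\dots,D_k)$ range over all tuples of nonnegative diagonal matrices with sum $I$, and put $M_{\mathbf D}=\sum_jD_jM_j$. The row $\mathcal W$-property holds if and only if every $M_{\mathbf D}$ is nonsingular [19]. It is also equivalent to (1.1) having a unique solution $x^*$ for every $\mathbf q$ [10]. For any $x$ and $x'$ there is a $\mathbf D$ with
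$$r(x)-r(x')=M_{\mathbf D}(x-x'). \tag{1.2}$$
Under the row $\mathcal W$-property this gives
$$\frac{\|r(x)\|}{L}\le\|x-x^*\|\le\beta\|r(x)\|,\qquad \beta=\max_{\mathbf D}\|M_{\mathbf D}^{-1}\|,\quad L=\max_{\mathbf D}\|M_{\mathbf D}\|. \tag{1.3}$$
The upper bound for the LCP is due to Chen and Xiang [4]. Zhang, Chen and Xiu [22] proved (1.3) for $k=1$ and treated general $k$ by row rearrangement. The form above is from [21]. We call $\kappa=\beta L$ the *condition number* of $\mathbf M$.

By (1.2), one linear system with the right $\mathbf D$ would give the error exactly, whereas (1.3) leaves it uncertain by the factor $\kappa$. Newton-min, smoothing Newton [17], principal pivoting and primal-dual interior point methods all solve a sequence of systems with matrices $M_{\mathbf D}$. How many are needed, if they may be chosen in the best possible way?

To make this precise, a *query* specifies $\mathbf D$ and $b\in\mathbb R^n$ and asks for one of the following:

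1. the products $M_0b,\dots,M_kb$;
2. the solution $x=M_{\mathbf D}^{-1}b$, together with $M_0x,\dots,M_kx$;
3. the vector $M_{\mathbf D}^Tb$, or the vector $M_{\mathbf D}^{-T}b$.

A *method* is a deterministic procedure that knows $n,k,\mathbf q,\beta,L$ and obtains all further information on $\mathbf M$ from exact answers to queries. It may use all earlier answers, and its other computations are unrestricted. We call $(M_0,M_1)$ *monotone* if $(M_0x)^T(M_1x)\ge0$ for all $x$.

Starting from a central point, interior point methods halve the gap of a linear program [18] or a monotone LCP [11] with $O(\sqrt n)$ Newton systems. For recent work on more general LCPs, see [8, 14]. Lower bounds are known for particular pivoting rules [9] and for classes of interior point methods [1, 7, 20], but they do not constrain other ways of choosing the systems. Lower bounds for arbitrary methods are known for linear equations accessed through products [15], and for general smooth convex functions accessed through derivatives [3]. Neither applies here. A linear equation is solved by one query, and the nonlinearity in (1.1) is known in advance. We are not aware of an earlier lower bound of order $\sqrt n$ that allows arbitrary choices of Newton systems.

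In this paper, we prove such a bound. Let $Q(n,\kappa,\varepsilon)$ be the least number of queries with which a method achieves $\|r(x)\|\le\varepsilon\|\mathbf q\|$ for every $\mathbf q$ and every monotone pair of order $n$ with the row $\mathcal W$-property and condition number at most $\kappa$. With $\nu=\min(\kappa,\sqrt n)$, we show that
$$\lfloor \nu/1280\rfloor\le Q(n,\kappa,\varepsilon)\le O\big(\nu\log(2\kappa/\varepsilon)\big)\qquad\text{for }0<\varepsilon\le\frac1{2\sqrt\nu}. \tag{1.4}$$

In Section 2, we construct answers to the queries that keep two incompatible positive certificates possible. In Section 3, we derive lower bounds for estimating the error, for solving the problem, and for reducing the gap. In Section 4, we give upper bounds, using standard algorithmic ideas. In Section 5, we present three examples.

Our lower bounds count each right-hand side as a separate query. They do not cover randomized methods or direct access to the matrix entries, and they are not bounds on arithmetic running time.

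Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf q\|^2=\sum_j\|q_j\|^2$. Let $N=\{1,\dots,n\}$, let $e$ be the vector of ones, $e_i$ the $i$th unit vector, and $e_J=\sum_{i\in J}e_i$. The orthogonal projector onto a subspace $E$ is $\Pi_E$, and $\circ$ is the componentwise product. Constants in $O(\cdot)$ are absolute.

## 2 Answering the queries

Fix $\kappa\ge1$, and put
$$\sigma=\frac1\kappa,\qquad c=\frac{1+\sigma}2,\qquad \gamma=\frac{\kappa-1}{\kappa+1}.$$
For a subspace $W\subseteq\mathbb R^n$, let $P=\Pi_W$ and $R=2P-I$. Define $\mathbf M(W)=(M_0,M_1)$ by
$$M_0=P+\sigma(I-P)=c(I+\gamma R),\qquad M_1=\sigma P+(I-P)=c(I-\gamma R). \tag{2.1}$$
Both blocks are symmetric positive definite. Since $M_0M_1=\sigma I$, the pair is monotone.

**Definition 2.1** Given positive diagonal matrices $X,Y$ and a vector $b$, the *splitting* of $b$ is the pair $(w,v)\in W\times W^\perp$ with $Xw+Yv=b$.

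After multiplying by $(XY)^{-1/2}$ and renaming the right-hand side, this equation becomes
$$Gw+G^{-1}v=b,\qquad G=(XY^{-1})^{1/2}. \tag{2.2}$$
The subspaces $GW$ and $G^{-1}W^\perp$ are orthogonal complements, so the splitting exists and is unique. Computing it is a weighted least squares problem.

**Lemma 2.1** *The pair $\mathbf M(W)$ has the row $\mathcal W$-property, with $\beta=\kappa$ and $L=1$. Each query can be answered, without other knowledge of $W$, from one splitting with $X=c(I+\gamma S)$ and $Y=c(I-\gamma S)$, where $S$ is diagonal and $\|S\|\le1$.*

**Proof:** With $S=D_0-D_1$,
$$M_{\mathbf D}=c(I+\gamma SR)=XP+Y(I-P).$$
Its singular values lie in $[c(1-\gamma),c(1+\gamma)]=[\sigma,1]$. Both endpoints occur among the eigenvalues of $M_0$ and $M_1$. This proves the first assertion.

The splitting of $b$ gives $M_{\mathbf D}^{-1}b=w+v$, and the blocks act on $w$ and $v$ as known scalars. A splitting with $S=0$ gives a product with $P$. It therefore gives $M_0b$ and $M_1b$, or $M_{\mathbf D}^Tb=Yb+P(X-Y)b$. Finally, let $(w,v)$ be the splitting of $(X-Y)b$ and put $y=X^{-1}(b+v)$. Then $Yy=b-w$, and
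$$M_{\mathbf D}^Ty=P(b+v)+(I-P)(b-w)=b.\qquad\blacksquare$$

As in the resisting oracle argument of [15], we postpone the choice of $W$ until the method has stopped.

**Definition 2.2** A *record* is a pair $(U,V)$ of orthogonal subspaces. A subspace $W$ is *consistent* with it if $U\subseteq W\subseteq V^\perp$. A solution $(w,v)$ of (2.2) is an *admissible answer* if $U+\operatorname{span}\{w\}$ and $V+\operatorname{span}\{v\}$ are orthogonal. These two subspaces then form the new record.

We start from $U=V=\{0\}$. If all answers are admissible, they are the true splittings for every $W$ consistent with the final record. A method therefore runs identically on all these $W$.

A vector $p\perp V$ can still be placed in $W$, and a vector $s\perp U$ can still be placed in $W^\perp$. If $p^Ts\neq0$, these two possibilities exclude each other. The next lemma shows how to keep both of them open.

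**Lemma 2.2** *Let $(U,V)$ be a record, $p\perp V$ and $s\perp U$. Suppose a unit vector $\xi$ is orthogonal to $b$, $GU$ and $G^{-1}V$, and satisfies*
$$(\xi^TGp)(\xi^TG^{-1}s)=p^Ts. \tag{2.3}$$
*Then (2.2) has an admissible answer with $v\perp p$ and $w\perp s$.*

**Proof:** Let $F=GU+\operatorname{span}\{Gp,\xi\}$, and define $w,v$ by
$$Gw=\Pi_Fb,\qquad G^{-1}v=b-\Pi_Fb.$$
Then $v$ is orthogonal to $w$, $U$ and $p$. Since $F\perp G^{-1}V$, we also have $w\perp V$. Hence the answer is admissible.

The vector $\tilde s=G^{-1}s-(\xi^TG^{-1}s)\xi$ is orthogonal to $GU$ and $\xi$, and by (2.3) to $Gp$. Thus $\tilde s\perp Gw$. Moreover, $\xi\in F$ gives $\xi^TGw=\xi^Tb=0$. Therefore $s^Tw=(G^{-1}s)^TGw=0$. ∎

We will obtain (2.3) by increasing one component of $p$ and one of $s$. Orthogonality to the record must then be restored by corrections that are small in every component. The following lemma provides them. It is a version of the coherence-reducing reweighting of Cohen et al. [5].

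**Lemma 2.3** *Let $K\subseteq\mathbb R^n$ be a subspace of dimension at most $m$, let $N_0\subseteq N$ and $\tau>0$. There are $J\subseteq N_0$ with $|N_0\setminus J|\le m/\tau$ and $C\in\mathbb R^{n\times n}$ such that:*

*(i) $\operatorname{rank}C\le m$, $\|C\|\le1$, and the rows of $C$ outside $N_0$ vanish;*

*(ii) for every $i\in J$, we have $e_i-Ce_i\perp K$, $\|Ce_i\|_\infty\le\tau$ and $\|Ce_i\|^2\le\tau$.*

**Proof:** Let $B\in\mathbb R^{n\times m}$ have range $K$ and rows $b_l^T$. For $\eta>0$, maximize
$$\tau\sum_{l\in N_0}\log\omega_l-\log\det H,\qquad H=\eta I+\sum_{l\in N_0}\omega_lb_lb_l^T,$$
over $\omega\in(0,1]^{N_0}$. The maximum is attained because $\det H\ge\eta^m$. At a maximizer, $\omega_lb_l^TH^{-1}b_l\le\tau$, with equality if $\omega_l<1$. These numbers have sum at most $m$. Hence $J=\{l:\omega_l=1\}$ omits at most $m/\tau$ indices of $N_0$.

Put $\omega_l=0$ outside $N_0$, $\Omega=\operatorname{diag}(\omega)$, and $Z=\Omega^{1/2}BH^{-1}B^T\Omega^{1/2}$. This symmetric matrix has rank at most $m$, eigenvalues in $[0,1]$, and diagonal entries at most $\tau$. Thus $|Z_{li}|\le\tau$ and $\|Ze_i\|^2\le\tau$. So $C=\Omega^{1/2}Z$ satisfies (i) and the two norm bounds in (ii). For $i\in J$,
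$$B^T(e_i-Ce_i)=\eta H^{-1}b_i,\qquad \|\eta H^{-1}b_i\|^2\le\eta\,b_i^TH^{-1}b_i\le\eta\tau.$$
Let $\eta\to0$ along a sequence on which $J$ is constant and $C$ converges. The limit has all the required properties. ∎

**Proposition 2.1** *Let $\theta\in\{1,-1\}$, $0<\delta\le1$ and $1\le T\le\delta\sqrt n/640$. Any $T$ successive requests (2.2), each of which may depend on the earlier answers, can be answered admissibly so that the final record admits $p\perp V$ and $s\perp U$ of the form*
$$p=\theta e+8\sqrt n\,e_{N_1}+f,\qquad s=\theta e+8\sqrt n\,e_{N_2}+g,\qquad \|f\|_\infty,\|g\|_\infty\le\delta. \tag{2.4}$$
*Here $N_1,N_2$ are disjoint sets of $T$ indices. In particular, $\|p\|,\|s\|\le10\sqrt{nT}$.*

**Proof:** Put $\alpha=8\sqrt n$. After $t$ answers we maintain $p\perp V$, $s\perp U$ and (2.4), with $|N_1|=|N_2|=t$ and
$$\|f\|^2,\ \|g\|^2\le6400\,Tt. \tag{2.5}$$
Initially $p=s=\theta e$. Let $t<T$, and let $(G,b)$ be the next request.

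We first choose two new indices. Let $N_0=\{l:|f_l|,|g_l|\le\delta/2\}$. By (2.5),
$$|N\setminus N_0|\le51200\,T^2/\delta^2\le n/8.$$
Apply Lemma 2.3 with $K=U+V$, $m=2T$ and $\tau=16T/n$. Then $|J|\ge3n/4$. The subspace
$$E=\operatorname{span}\{b,Gp,G^{-1}s\}+GU+G^{-1}V+\operatorname{range}(GC)+\operatorname{range}(G^{-1}C)$$
has dimension at most $9T$. Keep only those $l\in J\setminus(N_1\cup N_2)$ for which
$$\|\Pi_Ee_l\|\le\frac12,\qquad |(C^Tf)_l|\le\frac{4\|f\|}{\sqrt n},\qquad |(C^Tg)_l|\le\frac{4\|g\|}{\sqrt n}. \tag{2.6}$$
The first condition removes at most $36T$ indices, since $\sum_l\|\Pi_Ee_l\|^2=\dim E$. Each of the others removes at most $n/16$, since $\|C\|\le1$. As $38T\le n/8$, at least $n/2$ indices remain. Choose two distinct ones, and name them $i,j$ so that $G_{ii}\ge G_{jj}$.

Now set
$$p'=p+\alpha(e_i-Ce_i),\qquad s'=s+\alpha(e_j-Ce_j).$$
Then $p'\perp V$ and $s'\perp U$. We add $i$ to $N_1$ and $j$ to $N_2$, and put $f'=f-\alpha Ce_i$ and $g'=g-\alpha Ce_j$. Only the components of $f$ and $g$ in $N_0$ change, each by at most $\alpha\tau=128T/\sqrt n\le\delta/5$. Hence (2.4) is preserved. By (2.6) and $\|f\|\le80T$,
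$$\|f'\|^2\le\|f\|^2+64\|f\|+1024T\le\|f\|^2+6400T.$$
The same estimate holds for $g'$, so (2.5) is preserved. Since $N_1$ and $N_2$ are disjoint,
$$|p'^Ts'|\le4n+4\alpha T\le\alpha^2/8. \tag{2.7}$$

It remains to answer the request. For a unit vector $\xi\perp E$,
$$(\xi^TGp')(\xi^TG^{-1}s')=\alpha^2\frac{G_{ii}}{G_{jj}}\,\xi_i\xi_j. \tag{2.8}$$
Let $y^\pm=(I-\Pi_E)(e_i\pm e_j)$. By (2.6), we have $y_i^\pm\ge1/2$, $\pm y_j^\pm\ge1/2$ and $\|y^\pm\|^2\le2$. So (2.8) is at least $\alpha^2/8$ at $\xi=y^+/\|y^+\|$, and at most $-\alpha^2/8$ at $\xi=y^-/\|y^-\|$. The unit sphere of $E^\perp$ is connected. By (2.7), some $\xi$ on it satisfies (2.3) for $p',s'$. Lemma 2.2 gives an admissible answer that preserves $p'\perp V$ and $s'\perp U$. ∎

## 3 Lower bounds for $k=1$

We first show that a method may be unable to tell whether the error is near the upper or the lower end of (1.3). A method that stops early is given dummy queries.

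**Theorem 3.1** *Let $\kappa\ge1$, $1\le T\le\sqrt n/1280$ and $\mathbf q=(0,-e)$. For every method making at most $T$ queries, there are subspaces $W^+$ and $W^-$ such that the method receives the same answers for $\mathbf M(W^+)$ and $\mathbf M(W^-)$, while the corresponding solutions satisfy*
$$\|x^+\|\ge\frac{\beta\|r(0)\|}{20\sqrt T},\qquad \|x^-\|\le20\sqrt T\,\frac{\|r(0)\|}{L}. \tag{3.1}$$
*Both problems have $\beta=\kappa$, $L=1$ and $r(0)=-e$.*

**Proof:** Use Lemma 2.1 and Proposition 2.1 with $\theta=1$ and $\delta=1/2$. Then $p,s\ge e/2$. The subspaces $W^+=V^\perp$ and $W^-=U$ are consistent with the record, and $p\in W^+$, $s\perp W^-$.

For $W^+$ we have $M_1p=\sigma p$ and $M_1x^+\ge e$. Therefore
$$\sigma p^Tx^+\ge p^Te\ge n/2. \tag{3.2}$$
Together with $\|p\|\le10\sqrt{nT}$, this gives the first inequality.

For $W^-$ we have $M_0s=\sigma s$, $M_0x^-\ge0$ and $(M_0x^-)^T(M_1x^--e)=0$. Hence
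$$\sigma\|x^-\|^2=e^TM_0x^-\le2s^TM_0x^-=2\sigma s^Tx^-.$$
Thus $\|x^-\|\le2\|s\|\le20\sqrt{nT}$. ∎

**Remark 3.1** Suppose a method with $T$ queries, $1\le T\le\sqrt n/1280$, returns an upper bound for the error at $x=0$ that is valid for all pairs (2.1). On $W^-$ it must return at least $\|x^+\|$. So it improves the upper bound in (1.3) by at most $20\sqrt T$, and overestimates the error by at least $\kappa/(400T)$. The corresponding statement for lower bounds holds on $W^+$. Here $\kappa$ may be arbitrarily large.

**Corollary 3.1** *Let $\nu=\min(\kappa,\sqrt n)$, $1\le T\le\nu/1280$ and $\mathbf q=(0,-e)$. For every method making at most $T$ queries, each of the inequalities*
$$\|x-x^*\|>\tfrac12\|x^*\|,\qquad \|r(x)\|>\frac{\|\mathbf q\|}{2\sqrt\nu}$$
*holds for its output $x$ on some pair (2.1).*

**Proof:** The output is the same for $W^+$ and $W^-$, and (3.1) gives $\|x^+\|>3\|x^-\|$. If both relative errors were at most $1/2$, then $\|x^+\|/2\le\|x\|\le3\|x^-\|/2$, which is impossible.

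Also $\|x^+-x^-\|\ge2\|x^+\|/3$, so one of the two errors is at least $\|x^+\|/3$. For that problem, (1.3) and (3.1) give
$$\|r(x)\|\ge\frac{\sqrt n}{60\sqrt T}>\frac{\sqrt n}{2\sqrt\nu}.\qquad\blacksquare$$

Next we compare with interior point methods in their own terms. Write $y_j=M_jx+q_j$. The point $x$ is *feasible* if $y_0,y_1\ge0$, and its *gap* is $y_0^Ty_1$. For $\mathbf q=(e,e)$, the point $x=0$ lies on the central path and has gap $n$.

**Theorem 3.2** *Let $\kappa\ge1$, $T\ge1$ and $\mathbf q=(e,e)$. For every method making fewer than $T$ queries, there is a pair (2.1) on which its output is either infeasible or satisfies*
$$y_0^Ty_1\ge n\Big(1-\frac{3840\,T}{\sqrt n}-\frac{50\,T}{\kappa}\Big). \tag{3.3}$$

**Proof:** Put $\delta=640T/\sqrt n$. We may assume $\delta\le1$, since otherwise the right-hand side is negative. Apply Proposition 2.1 with $\theta=-1$, taking as the last request $G=I$ and $b=x$, where $x$ is the output. Then $x=w+v$ with $w\in U$ and $v\in V$. For any consistent $W$,
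$$y_0=w+\sigma v+e,\qquad y_1=\sigma w+v+e.$$
Suppose these vectors are nonnegative. By (2.4), $s+(1+\delta)e\ge0$ and $e^Ts\le-(1-2\delta)n$. Since $s\perp w$,
$$0\le(s+(1+\delta)e)^Ty_0\le\sigma\|s\|\|v\|-(1-2\delta)n+(1+\delta)e^Ty_0.$$
Hence $e^Ty_0\ge(1-3\delta)n-\sigma\|s\|\|v\|$. In the same way, $e^Ty_1\ge(1-3\delta)n-\sigma\|p\|\|w\|$. Therefore
$$\begin{aligned}y_0^Ty_1&=\sigma(\|w\|^2+\|v\|^2)+e^Ty_0+e^Ty_1-n\\&\ge(1-6\delta)n-\frac\sigma4(\|p\|^2+\|s\|^2)\ \ge\ (1-6\delta)n-50\sigma nT.\qquad\blacksquare\end{aligned}$$

**Remark 3.2** If $\kappa\ge\sqrt n$, finding a feasible point with half the initial gap takes at least $\sqrt n/7780-1$ queries in the worst case. The short-step method recalled in Section 4 takes at most $\lceil8\sqrt n\rceil$. No logarithmic factor is lost in this comparison.

At the end of this section, we determine the best rate of convergence for the pairs (2.1) as $n\to\infty$. Take $q_0=q_1=-ce_1$, so that
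$$r(x)=c\,(x-\gamma|Rx|-e_1). \tag{3.4}$$
The iteration $x\leftarrow\gamma|Rx|+e_1$ is a contraction with factor $\gamma$, and its first step from $0$ needs no query. So $T$ queries give relative error at most $\gamma^{T+1}$. The next theorem shows that Newton systems cannot improve this guarantee in high dimension. Its proof adapts the chain constructions used for first-order methods [15].

**Theorem 3.3** *Let $\kappa>1$, $T\ge0$, $0<\rho<1$ and $q_0=q_1=-ce_1$. There is $n_0=n_0(\kappa,T,\rho)$ such that, for $n\ge n_0$, the output $x$ of every method making at most $T$ queries satisfies*
$$\|x-x^*\|\ge\rho\,\gamma^{T+1}\|x^*\|$$
*on some pair (2.1).*

**Proof:** Fix an integer $m>T+1$. Below, $o(1)$ denotes a scalar or vector that tends to zero as $n\to\infty$, uniformly over all methods, for fixed $\kappa$ and $m$. By Lemma 2.1, each request asks for the components in $W$ and $W^\perp$ of the solution of $(I+\gamma SR)u=b$. After the $T$ requests of the method, we append $m-T$ requests with $S=0$ and $b=x$.

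Put $a_0=e_1$. At request $t$ we construct a unit vector $z_t$ with at most three nonzero components, and put $a_t=|z_t|$. The supports of $a_0,\dots,a_m$ will be disjoint. With $K_t=U+V$ after this request, we maintain $\dim K_t\le3t$ and
$$\Pi_{K_t}a_t=o(1),\qquad Ra_{t-1}=z_t+o(1)\quad\text{for every consistent }W. \tag{3.5}$$
The first relation holds for $t=0$, since $K_0=\{0\}$.

Given the $t$th request $(S,b)$, let
$$F=K_{t-1}+\operatorname{span}\{a_{t-1}\},\qquad E=F+SF+\operatorname{span}\{b\}.$$
At least $n/2$ indices $l$ satisfy $\|\Pi_Ee_l\|^2\le2\dim E/n=o(1)$. Among these, the pigeonhole principle gives three unused indices with $S_{ii}\le S_{jj}\le S_{ll}\le S_{ii}+o(1)$. Write $S_{jj}=\lambda S_{ii}+(1-\lambda)S_{ll}$ with $\lambda\in[0,1]$, and set
$$z_t=\big(\sqrt\lambda\,e_i-e_j+\sqrt{1-\lambda}\,e_l\big)/\sqrt2.$$
Then $a_t^Tz_t=a_t^TSz_t=0$ exactly.

Let $E'=E+\operatorname{span}\{z_t,Sz_t\}$. Write a vector of $E'$ as $y=y_1+y_2$, with $y_1\in E$ and $y_2\in\operatorname{span}\{z_t,Sz_t\}$. Then $a_t^Ty=a_t^Ty_1=o(1)\|y_1\|$. Considering the components outside $\{i,j,l\}$ gives $\|y\|\ge(1-o(1))\|y_1\|$. Hence
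$$\Pi_{E'}a_t=o(1). \tag{3.6}$$

Orthonormalize $a_{t-1},z_t$ against $K_{t-1}$, obtaining $a'=a_{t-1}+o(1)$ and $z'=z_t+o(1)$. Add $a'+z'$ to $U$ and $a'-z'$ to $V$. This forces $Ra'=z'$, which gives the second relation in (3.5). The enlarged record spans $K'=F+\operatorname{span}\{z_t\}$, and $K'+SK'\subseteq E'$.

We answer the request truthfully for the consistent subspace $V^\perp$. Its reflection $R_0$ preserves $K'$ and is the identity on $K'^\perp$. With $H=I+\gamma SR_0$, the new record spans $K_t=K'+\operatorname{span}\{H^{-1}b\}$.

Let $b'=b-\Pi_{HK'}b\in E'$ and $u'=H^{-1}b'$, so that $K_t=K'+\operatorname{span}\{u'\}$. If $b'=0$, the first relation in (3.5) follows from (3.6). Otherwise,
$$\|u'\|\le\frac{\|b'\|}{1-\gamma},\qquad \operatorname{dist}(u',K')\ge\frac{\|b'\|}{2}.$$
Since $Sa_t=S_{jj}a_t+o(1)$ and $R_0a_t=a_t+o(1)$, we have $H^Ta_t=(1+\gamma S_{jj})a_t+o(1)$. Using (3.6),
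$$(1+\gamma S_{jj})\,a_t^Tu'=a_t^Tb'+o(1)\|u'\|=o(1)\|b'\|.$$
Here $1+\gamma S_{jj}\ge1-\gamma$. So the unit vector in the direction of $u'-\Pi_{K'}u'$ has inner product $o(1)$ with $a_t$. This proves (3.5).

Now fix any $W$ consistent with the final record, and let $\hat x=\sum_{t=0}^{m-1}\gamma^ta_t$. By (3.4), (3.5) and the disjointness of the supports, $r(\hat x)=-c\gamma^ma_m+o(1)$. The error bound (1.3) gives $\|\hat x-x^*\|\le\kappa\gamma^m+o(1)$.

We may assume $\|x\|\le2\|x^*\|$, since otherwise the assertion is immediate. For $t>T$ we have $x\in E$, so $a_t^Tx=o(1)$. Hence
$$\frac{\|x-x^*\|}{\|x^*\|}\ge\frac{\big(\sum_{t=T+1}^{m-1}\gamma^{2t}\big)^{1/2}-\kappa\gamma^m-o(1)}{(1-\gamma^2)^{-1/2}+\kappa\gamma^m+o(1)}.$$
The right-hand side exceeds $\rho\gamma^{T+1}$ if first $m$ and then $n$ is large enough. ∎

## 4 Upper bounds for $k\ge1$

We begin with monotone pairs. The first method below restarts Halpern's iteration with the help of (1.3); for restarts under an error bound, see also [2]. The second is the short-step method of [11], with an initialization based on (1.2).

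**Theorem 4.1** *Suppose $(M_0,M_1)$ is monotone and has the row $\mathcal W$-property. For $0<\varepsilon\le1/2$, a point with $\|r(x)\|\le\varepsilon\|\mathbf q\|$ can be found with*
$$O\Big(\min\big\{\kappa\log(1/\varepsilon),\ \sqrt n\log(n\kappa/\varepsilon)\big\}\Big)$$
*queries.*

**Proof:** Let $A=(M_0+M_1)/2$ and $B=(M_0-M_1)/2$. Monotonicity gives $\|BA^{-1}\|\le1$. Hence
$$\Phi(u)=\big|BA^{-1}u+(q_0-q_1)/2\big|-(q_0+q_1)/2$$
is nonexpansive, and one query evaluates it. For $u=Ax$ we have $r(x)=u-\Phi(u)$. With $u^*=Ax^*$, (1.3) gives $\|u-u^*\|\le\kappa\|r(x)\|$.

Lieder [13] proved that, for any nonexpansive $\Phi$ with a fixed point $u^*$, the iteration $u^{t+1}=(u^0+(t+1)\Phi(u^t))/(t+2)$ satisfies
$$\|u^t-\Phi(u^t)\|\le\frac{2\|u^0-u^*\|}{t+1}.$$
Thus $\lceil4\kappa\rceil$ steps halve the residual. Restarting gives the first bound, since $\|r(0)\|\le\|\mathbf q\|$.

For the second bound, suppose $y_0,y_1>0$ and $\|y_0\circ y_1-\mu e\|\le\mu/4$, and let $|\mu'-\mu|\le\mu/(8\sqrt n)$. After scaling the rows, one query solves
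$$y_1\circ M_0z+y_0\circ M_1z=\mu'e-y_0\circ y_1.$$
The vectors $\sqrt{y_1/y_0}\circ M_0z$ and $\sqrt{y_0/y_1}\circ M_1z$ have a nonnegative inner product. So the product of their norms is at most half the squared norm of their sum, which yields
$$\|M_0z\circ M_1z\|\le\frac{(3\mu/8)^2}{2(3\mu/4)}\le\frac{\mu'}8.$$
At $x+\lambda z$, $0\le\lambda\le1$, the componentwise product equals
$$(1-\lambda)y_0\circ y_1+\lambda\mu'e+\lambda^2M_0z\circ M_1z>0.$$
Hence $x+z$ is strictly feasible, and its product is within $\mu'/8$ of $\mu'e$.

By homogeneity we may assume $\|\mathbf q\|=1$. Start with the auxiliary data $(e,e)$, $x=0$ and $\mu=1$, and use these steps to increase $\mu$ to $(160\kappa)^2n$. The auxiliary residual then has norm at most $\sqrt{2n\mu}$. By (1.2) with $x'=0$,
$$\|y_j\|\le\sqrt n+\kappa(\sqrt{2n\mu}+\sqrt n)\le4\kappa\sqrt{n\mu}.$$
Now move the data linearly from $(e,e)$ to $\mathbf q$, keeping $x$ fixed. Each component of $y_j$ changes by at most $2$, so $y_0\circ y_1$ changes in norm by at most $20\kappa\sqrt{n\mu}=\mu/8$. Positivity and the distance bound $\mu/4$ are therefore preserved.

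Finally, decrease $\mu$ to $\varepsilon^2/(2n)$. Then $\|r(x)\|\le\sqrt{2n\mu}=\varepsilon$. The two stages take $O(\sqrt n\log(n\kappa/\varepsilon))$ steps. ∎

**Corollary 4.1** *The bounds (1.4) hold. Moreover, if $\kappa\ge2$ and $0<\varepsilon\le(3\kappa)^{-2}$, then*
$$\frac\kappa8\log\frac1\varepsilon-1\le\sup_nQ(n,\kappa,\varepsilon)\le O\Big(\kappa\log\frac1\varepsilon\Big). \tag{4.1}$$

**Proof:** The upper bounds follow from Theorem 4.1, whose second bound is used only when $n\le\kappa^2$. Corollary 3.1 gives the lower bound in (1.4).

Suppose $T$ queries suffice for all $n$. In Theorem 3.3 take $\rho=1/2$, and note that $\|x^*\|\ge\|r(0)\|=\|\mathbf q\|/\sqrt2$. By (1.3),
$$\varepsilon\ge\gamma^{T+1}/(3\kappa)\ge\gamma^{T+1}\sqrt\varepsilon.$$
Since $\log(1/\gamma)\le4/\kappa$, the lower bound in (4.1) follows. ∎

The lower bounds extend to every $k\ge1$ by repeating the second block, with accuracy measured relative to the original two data vectors. The next theorem gives an upper bound for the whole row $\mathcal W$ class that is independent of $n$. It applies Polyak's gradient argument [16] to a suitable merit function.

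**Theorem 4.2** *Suppose $\mathbf M=(M_0,\dots,M_k)$ has the row $\mathcal W$-property. For $0<\varepsilon\le1/2$, a point with $\|r(x)\|\le\varepsilon\|r(0)\|$ can be found with $O(\kappa^2\log(k+1)\log(1/\varepsilon))$ queries, all of them products.*

**Proof:** Let $\ell=1+\log_2(k+1)$, so that $\ell\ge2$ and $(k+1)^{1/\ell}\le2$. For $y\in\mathbb R^{k+1}$, put $y^-=\max(-y,0)$. Let $h(y)=(\sum_jy_j^{-\ell})^{-1/\ell}$ if $y>0$, and $h(y)=0$ otherwise. Define
$$\psi(y)=\tfrac12\|y^-\|_\ell^2+\tfrac12h(y)^2.$$
Its gradient has components $h(h/y_j)^{\ell+1}$ if $y>0$, has components $-\|y^-\|_\ell^{2-\ell}(y_j^-)^{\ell-1}$ if $\min_jy_j<0$, and vanishes otherwise. These components never have opposite signs, and
$$\tfrac18(\min_jy_j)^2\le\psi(y)\le2(\min_jy_j)^2,\qquad \|\nabla\psi(y)\|_1^2\ge\tfrac12\psi(y). \tag{4.2}$$
For $y>0$, the last inequality uses $\sum_j(h/y_j)^\ell=1$, which gives $1/2\le\|\nabla h\|_1\le1$.

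We also have
$$\psi(y+u)\le\psi(y)+\nabla\psi(y)^Tu+2\ell\|u\|_\infty^2. \tag{4.3}$$
For the first term of $\psi$, use $(y+u)^-\le|y^--u|$ and the standard bound $(\ell-1)\|u\|_\ell^2/2$ for the Taylor remainder of $\frac12\|\cdot\|_\ell^2$. For the second, concavity gives $h(y+u)\le|h(y)+\nabla h(y)^Tu|$ if $y>0$, and $h(y+u)\le\|u\|_\infty$ otherwise.

Let $\Psi(x)=\sum_i\psi(y^i)$, where $y^i_j=(M_jx+q_j)_i$. By the sign property, $\nabla\Psi(x)=M_{\mathbf D}^Tb$ for a tuple $\mathbf D$ and a vector $b$ with $|b_i|=\|\nabla\psi(y^i)\|_1$. Two queries evaluate this gradient, and (4.2) gives
$$\|\nabla\Psi(x)\|^2\ge\Psi(x)/(2\beta^2).$$
For any $z$, selecting a maximizing block in each row shows that $\sum_i\max_j(M_jz)_i^2\le L^2\|z\|^2$. Hence (4.3) yields
$$\Psi\Big(x-\frac{\nabla\Psi(x)}{4\ell L^2}\Big)\le\Big(1-\frac1{16\ell\kappa^2}\Big)\Psi(x).$$
Iterating from $x=0$ and using (4.2) completes the proof. ∎

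**Remark 4.1** Three questions remain open. We have not determined the logarithmic factor in (1.4) when $\kappa>\sqrt n$, or the exponent of $\kappa$, between $1$ and $2$, without monotonicity. We also do not know whether randomized methods need order $\sqrt n$ queries, since Proposition 2.1 chooses the problem in response to the queries.

## 5 Examples

The first example illustrates Section 2. The other two apply the lower bounds to classical problems.

**Example 5.1** Let $n=8$, and let the first request be $G=I$, $b=e$. The answer
$$w=\tfrac12(3,-1,1,1,1,1,1,1)^T,\qquad v=\tfrac12(-1,3,1,1,1,1,1,1)^T$$
is admissible, since $w+v=e$ and $w^Tv=0$. The positive vectors $p=e+8e_1$ and $s=e+8e_2$ satisfy $p^Tv=s^Tw=0$. After this answer, $W$ may still contain $p$, or $W^\perp$ may still contain $s$. Proposition 2.1 prolongs this situation for order $\sqrt n$ requests.

**Example 5.2** Consider LCP$(M,-e)$ with
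$$M=M_1M_0^{-1}=\sigma P+\kappa(I-P).$$
It is the optimality system for minimizing $\frac12y^TMy-e^Ty$ over $y\ge0$. The matrix $M$ is symmetric positive definite, with spectral condition number at most $\chi=\kappa^2$. Since
$$D_0+D_1M=(D_0+\sigma D_1)P+(D_0+\kappa D_1)(I-P),$$
the proof of Lemma 2.1 answers each query for $(I,M)$ from one splitting.

The solutions for $W^\pm$ are $y^\pm=M_0x^\pm$. They satisfy $p^Ty^+=p^Tx^+$ and $\|y^-\|\le\|x^-\|$, so by (3.2) they obey the same bounds as $x^\pm$. The proof of Corollary 3.1 now applies. A deterministic procedure that knows $n$, $q$ and the eigenvalue bounds, and accesses $M$ only by queries, needs at least
$$\big\lfloor\min(\sqrt\chi,\sqrt n)/1280\big\rfloor$$
queries to guarantee relative error $1/2$.

**Example 5.3** Suppose that $W$ or $W^\perp$ contains a positive vector whose largest and smallest components have ratio at most $20\sqrt n$. Deciding which of the two does is a linear feasibility problem. Assume that $W$ is accessible only through the weighted least squares problems (2.2). By Proposition 2.1 with $\theta=1$ and $\delta=1/2$, every deterministic procedure needs at least $\lfloor\sqrt n/1280\rfloor$ of them in the worst case.

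Conversely, normalize the positive vector to have smallest component $1/2$, so that its norm is at most $10n$. Take $\kappa=1600n$ and $\mathbf q=(0,-e)$. The proof of Theorem 3.1 gives $\|x^*\|\ge80n$ in the first case and $\|x^*\|\le20n$ in the second. Theorem 4.1 with $\varepsilon=1/\kappa$ and the error bound (1.3) determine $x^*$ within $\sqrt n$. Hence $O(\sqrt n\log(2n))$ weighted least squares problems suffice.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM J. Appl. Algebra Geom., vol. 2, pp. 140-178, 2018.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," Math. Programming, vol. 201, pp. 133-184, 2023.

[3] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," Math. Programming, vol. 178, pp. 327-360, 2019.

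[4] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," Math. Programming, vol. 106, pp. 513-525, 2006.

[5] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," Proc. ITCS, pp. 181-190, 2015.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[7] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds," Math. Programming, vol. 113, pp. 1-14, 2008.

[8] M. E.-Nagy and L.A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[9] Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices," Math. Programming, vol. 17, pp. 335-344, 1979.

[10] M.S. Gowda and R. Sznajder, "The generalized order linear complementarity problem," SIAM J. Matrix Anal. Appl., vol. 15, pp. 779-795, 1994.

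[11] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," Math. Programming, vol. 44, pp. 1-26, 1989.

[12] Y.T. Lee and A. Sidford, "Path finding methods for linear programming," Proc. FOCS, pp. 424-433, 2014. (A randomized method, outside the model of this paper.)

[13] F. Lieder, "On the convergence rate of the Halpern-iteration," Optim. Lett., vol. 15, pp. 405-418, 2021.

[14] H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[15] A.S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity, vol. 8, pp. 153-175, 1992.

[16] B.T. Polyak, "Gradient methods for the minimisation of functionals," USSR Comput. Math. Math. Phys., vol. 3, pp. 864-878, 1963.

[17] H.D. Qi and L.Z. Liao, "A smoothing Newton method for extended vertical linear complementarity problems," SIAM J. Matrix Anal. Appl., vol. 21, pp. 45-66, 1999.

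[18] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," Math. Programming, vol. 40, pp. 59-93, 1988.

[19] R. Sznajder and M.S. Gowda, "Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems," Linear Algebra Appl., vol. 223/224, pp. 695-715, 1995.

[20] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," Ann. Oper. Res., vol. 62, pp. 233-252, 1996.

[21] S. Wu and H. Wang, "New error bounds for the extended vertical LCP," arXiv:2202.13036, 2022.

[22] C. Zhang, X. Chen and N. Xiu, "Global error bounds for the extended vertical LCP," Comput. Optim. Appl., vol. 42, pp. 335-352, 2009.
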